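\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathsf T}
\newcommand{\qf}[1]{\langle #1\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{Certified Safety Radii for Small-Signal Stability-Constrained
AC Optimal Power Flow via a Single Multiplier Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certifying a whole ball of forecast errors in an AC power system is
difficult because operating limits and small-signal stability are tested
at an implicitly defined equilibrium. Zhang and Chen showed that finitely
many conic conditions suffice. The radius of the ball is then a lower
bound on the sample-to-failure distance used in Wasserstein
distributionally robust optimal power flow. Their proof combines a
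contraction on a box of states with a chain of interval, Gram, and
matrix-cube enclosures. This paper gives a simpler proof under the same
hypotheses. The faces of the box and the quadratic forms of the safety
matrices are scalar functions of one type, and the conic conditions supply
a Lagrange multiplier for each. A single four-term identity then gives
both the self-mapping of the box and every safety constraint. No output or
matrix remainder is enclosed, and no Lipschitz estimate is made. The proof
also shows that the Perron contraction condition can be weakened to
nonsingularity of the power-flow Jacobian on the box. Two examples show
that this weakening is strict and that the condition cannot simply be
deleted.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{Wasserstein} distributionally robust chance constraint
depends on the data only through the distances from the samples to the
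failure set \cite{chen2024chance}. In AC optimal power flow (OPF) with
small-signal stability (SSS) requirements, failure means losing the target
power-flow (PF) branch, its regularity, an operating limit, or stability.
None of these events is explicit in the forecast error. The main theorem
of Zhang and Chen \cite[Th.~2]{zhang2026} bounds the distance to all of
them at once: if a finite system of conic conditions holds, then a ball
around the sample contains no failure.

Those conditions have more in common than their form suggests. One group
keeps the PF solution in a box of states, called the tube. Another keeps
the safety matrices positive semidefinite (PSD) at that solution. However,
a face of the tube is a scalar inequality, and so is a PSD constraint
tested on one vector. This paper treats the two in the same way. After a
linear combination of the PF equations is subtracted, each becomes a sum
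of four nonnegative terms.

\subsection{Related Work and Positioning}

The closest work is \cite{zhang2026}, which contains the only earlier
proof of the theorem known to us. The model, the certificate, and the
adjoint elimination of the linear state term are taken from there. The
certificate itself draws on the matrix-cube relaxation
\cite{bental2002} and on matrix sums of squares \cite{scherer2006}.

A second line of work concerns PF solvability. Brouwer's theorem is
applied to the Newton map with a frozen Jacobian in
\cite{dvijotham2018,lee2019}, and \cite{lee2019} splits coefficients by
sign in the manner used below. Continuation through regular solutions
appears in \cite{dvijotham2015,wang2018}. Semidefinite relaxations are
used to exclude solutions from the faces of a polytope in
\cite{dvijotham2019}. That a quadratic map is injective on a convex set
where its Jacobian is nonsingular is classical; see \cite{makarov2000}
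and \cite[Rem.~4.4]{feliu2019}.

The multiplier identity is an instance of Lagrangian weak duality for
quadratic problems \cite{shor1987}, that is, of the easy direction of the
S-procedure \cite{polik2007}. We claim none of these tools as new. Our
contribution is to show that, apart from the Jacobian test, the entire
certificate of \cite{zhang2026} is a way of supplying multipliers for
this one identity.

\subsection{Research Gap and Contributions}

The proof in \cite{zhang2026} makes a separate estimate for each layer of
the certificate. For the tube, it bounds the quadratic PF terms, the
uncertainty term, and a Lipschitz constant. For safety, it encloses every
output remainder in an interval and passes the intervals through a matrix
cube. It then bounds the same remainder a second time, by a Gram
congruence and a matrix inequality for omitted cross terms, and combines
the two bounds with a vertex reduction. The question addressed here is how
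much of this chain is needed. The contributions are as follows.
\begin{itemize}
\item \emph{One identity for solvability and safety:}
Lemma~\ref{lem:multiplier} replaces all of these estimates except the
Lipschitz bound. What remains is to write down a multiplier and check two
inequalities that involve neither the state nor the forecast error.

\item \emph{A PF tube without contraction:}
The Lipschitz bound is not needed. The Perron condition serves only to
make the Jacobian nonsingular, so any other test of nonsingularity may
take its place.
\end{itemize}

Section~\ref{sec:formulation} states the model and the hypotheses in full.
Section~\ref{sec:radii} contains the whole proof and invokes no result of
\cite{zhang2026}. Section~\ref{sec:cases} examines the regularity
hypothesis, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Certificate Conditions}
\label{sec:formulation}

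The setting is that of \cite{zhang2026}. Since the theorem concerns one
sample $\widehat\xi\in\mathbb R^m$ and one dispatch $u$, we omit the
sample index and collect all dispatch terms in constants marked with a
superscript $u$.

\subsection{Equilibrium Equations and Lifted Safety Blocks}

Let $\bar x\in\mathbb R^n$ be an anchor state, not necessarily a PF root.
Write the state as $\bar x+y$ and the forecast error as
$\widehat\xi+\delta$. In rectangular coordinates, the PF mismatch and the
finitely many lifted outputs have the exact forms
\begin{align}
F(y,\delta)&=F^u+Jy+C\delta+(y^\T H_\ell y)_{\ell=1}^n,
\label{eq:pf}\\
z_a(y,\delta)&=z_a^u+g_a^\T y+e_a^\T\delta+y^\T Z_ay,
\label{eq:output}
\end{align}
where $H_\ell$ and $Z_a$ are symmetric and $J$ is nonsingular. The PF
Jacobian $J(y):=\partial_yF$ does not depend on $\delta$. A root of $F$ is
\emph{regular} if $J(y)$ is nonsingular.

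The safety blocks are finitely many symmetric pencils
\begin{equation}
\mathsf M=\mathsf M^u+\sum_a z_a\mathsf B_a .
\label{eq:block}
\end{equation}
We suppress the block index. The stability block is $K-\tau I$, where $K$
is the pencil of the chosen SSS certificate and $\tau>0$. The other blocks
encode the operating limits with their strictness margins. Hence, if all
blocks are PSD, then $K\succ0$ and the limits hold strictly.

\subsection{Safe Sets and Sample-Safe Radius}

The target branch is defined by continuation. In particular, a continuous
path of regular roots over a segment issuing from $\widehat\xi$ stays on
the target branch if it starts there.

The certified safe set $\mathcal S^{\rm cert}$ consists of the forecast
errors whose target root exists, is regular, satisfies the operating
limits strictly, and has $K\succ0$. The physical safe set
$\mathcal S^{\rm phys}$ is defined in the same way, with SSS of the target
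dynamic model in place of $K\succ0$. As in \cite[Th.~2]{zhang2026}, the
validity and applicability of the SSS certificate are a hypothesis, namely
\begin{equation}
\mathcal S^{\rm cert}\subseteq\mathcal S^{\rm phys}.
\label{eq:valid}
\end{equation}

For a nonsingular metric matrix $D$ and a radius $r\ge0$, let
\[
\mathcal D:=\{\delta:\|D\delta\|_1\le r\},\qquad
\mathcal B(r):=\widehat\xi+\mathcal D .
\]
Let $d^{\rm cert}$ and $d^{\rm phys}$ be the distances, in the norm
$\|D\cdot\|_1$, from $\widehat\xi$ to the complements of the two safe
sets.

\subsection{Finite Certificate Conditions}

Take vectors $\varsigma>0$, $\beta\ge0$, and $\chi$ in $\mathbb R^n$ with
$\chi_p\ge\beta_p^2$. Put $S=\Diag(\varsigma)$ and define the tube
\[
\mathcal Y:=\{y:|y_p|\le\varsigma_p\beta_p,\ p=1,\ldots,n\}.
\]
Let $m_p^\T$ be row $p$ of $J^{-1}$, let $\lambda_a=J^{-\T}g_a$, and set
\[
G_p:=\sum_\ell m_{p\ell}H_\ell,\qquad
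R_a:=Z_a-\sum_\ell\lambda_{a\ell}H_\ell .
\]
For each block, define
\begin{equation}
\begin{aligned}
\mathsf M^{\rm c}&:=\mathsf M^u
 +\textstyle\sum_a(z_a^u-\lambda_a^\T F^u)\mathsf B_a,\\
\mathsf M_j&:=\textstyle\sum_a
 [D^{-\T}(e_a-C^\T\lambda_a)]_j\,\mathsf B_a,\\
\mathsf C_{pq}&:=\textstyle\sum_a[SR_aS]_{pq}\,\mathsf B_a .
\end{aligned}
\label{eq:block_data}
\end{equation}
The certificate consists of five conditions on the exact coefficients. The
last two are imposed on every block, with auxiliary data that may differ
between blocks.

\smallskip
\noindent\emph{(C1) Signed tube conditions.}
For every $p$ and $\varepsilon=\pm1$, a vector $d_p^\varepsilon\ge0$
satisfies
\begin{gather*}
\Diag(d_p^\varepsilon)+\varepsilon SG_pS\succeq0,\\
-\varepsilon m_p^\T F^u+r\|D^{-\T}C^\T m_p\|_\infty
+\chi^\T d_p^\varepsilon\le\varsigma_p\beta_p .
\end{gather*}

\noindent\emph{(C2) Perron condition.}
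For some vector $\omega>0$ and some $\eta\in(0,1)$,
\[
\mathcal L\omega\le(1-\eta)\omega,\qquad
\mathcal L_{pk}:=2\sum_q|[G_p]_{kq}|\,\varsigma_q\beta_q .
\]

\noindent\emph{(C3) Output majorants.}
For every $a$, vectors $d_a^{\rm L},d_a^{\rm U}\ge0$ satisfy
\[
\Diag(d_a^{\rm L})+SR_aS\succeq0,\quad
\Diag(d_a^{\rm U})-SR_aS\succeq0 .
\]

\noindent\emph{(C4) Core Gram condition.}
Each pair $\{p,q\}$ with $p\ne q$ is declared retained or omitted. Let
$\mathbf C^{\rm c}$ be the block matrix $[\mathsf C_{pq}]$ with the blocks
of omitted pairs set to zero. Matrices $P_p\succeq0$ satisfy
\[
\mathbf G:=\mathbf C^{\rm c}+\blkdiag(P_1,\ldots,P_n)\succeq0 .
\]
With $|A|_{\rm m}:=(A^2)^{1/2}$, put
\[
\Gamma_p:=P_p+\sum_{q:\,\{p,q\}\text{ omitted}}|\mathsf C_{pq}|_{\rm m}.
\]

\noindent\emph{(C5) Cube and vertex inequalities.}
For a split coefficient $\theta\in[0,1]$, denoted $\lambda^{\rm box}$ in
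\cite{zhang2026}, let
\[
\mu_a:=\tfrac\theta2\chi^\T(d_a^{\rm U}-d_a^{\rm L}),\qquad
\nu_a:=\tfrac\theta2\chi^\T(d_a^{\rm U}+d_a^{\rm L}).
\]
Symmetric matrices $X_a\succeq\pm\nu_a\mathsf B_a$ satisfy, for
$j=1,\ldots,m$ and both signs,
\begin{equation}
\mathsf M^{\rm c}\pm r\mathsf M_j\succeq
\sum_a(X_a-\mu_a\mathsf B_a)+(1-\theta)\sum_p\chi_p\Gamma_p .
\label{eq:vertex}
\end{equation}

\section{Certified Sample-Safe Radii}
\label{sec:radii}

We prove one scalar lemma and use it twice. Applied to the faces of
$\mathcal Y$, it leads to a PF root. Applied to $v^\T\mathsf Mv$, it shows
that this root is safe.

\subsection{Scalar Multiplier Identity}

For $f=f^0+g^\T y+e^\T\delta+y^\T Zy$ with $Z$ symmetric, put
$\lambda=J^{-\T}g$ and $f^\flat:=f-\lambda^\T F$. This function equals $f$
at every PF root and has no term linear in $y$. With
$\tilde y=S^{-1}y$, it reads
$f^\flat=c+k^\T D\delta+\tilde y^\T W\tilde y$, where
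\begin{equation}
\begin{gathered}
c=f^0-\lambda^\T F^u,\qquad k=D^{-\T}(e-C^\T\lambda),\\
W=S\bigl(Z-\textstyle\sum_\ell\lambda_\ell H_\ell\bigr)S .
\end{gathered}
\label{eq:reduced}
\end{equation}
Call a vector $d\ge0$ a \emph{multiplier} for $f$ if
\begin{equation}
\boxed{\;W+\Diag(d)\succeq0,\qquad \chi^\T d+r\|k\|_\infty\le c.\;}
\label{eq:multiplier}
\end{equation}

\begin{lemma}[Multiplier identity]
\label{lem:multiplier}
If $f$ has a multiplier, then $f^\flat\ge0$ on
$\mathcal Y\times\mathcal D$.
\end{lemma}

\begin{proof}
Each of the four terms in
\begin{align*}
f^\flat={}&\bigl(c-\chi^\T d-r\|k\|_\infty\bigr)
+\bigl(r\|k\|_\infty+k^\T D\delta\bigr)\\
&+\tilde y^\T\bigl(W+\Diag(d)\bigr)\tilde y
+\textstyle\sum_pd_p(\chi_p-\tilde y_p^2)
\end{align*}
is nonnegative there.
\end{proof}

\subsection{Branch-Preserving PF Tube Without Contraction}

The only consequence of (C2) that we use is that
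\begin{equation}
J(y)\text{ is nonsingular for every }y\in\mathcal Y .
\label{eq:regular}
\end{equation}
Indeed, the $(p,k)$ entry of $J^{-1}J(y)-I$ is $2[G_py]_k$, whose modulus
is at most $\mathcal L_{pk}$. By (C2), $J^{-1}J(y)\Diag(\omega)$ is
therefore strictly diagonally dominant.

\begin{theorem}[Regular roots over the sample ball]
\label{thm:root}
Under (C1) and \eqref{eq:regular}, $F(\cdot,\delta)$ has exactly one root
$y(\delta)\in\mathcal Y$ for each $\delta\in\mathcal D$. This root is
regular and continuous in $\delta$.
\end{theorem}

\begin{proof}
Let $\Phi:=y-J^{-1}F$. The face $f=\varsigma_p\beta_p-\varepsilon y_p$ has
$\lambda=-\varepsilon m_p$ and
$f^\flat=\varsigma_p\beta_p-\varepsilon\Phi_p$. By \eqref{eq:reduced},
(C1) says exactly that $d_p^\varepsilon$ is a multiplier for it.
Lemma~\ref{lem:multiplier} thus shows that $\Phi(\cdot,\delta)$ maps
$\mathcal Y$ into itself. A continuous self-map of a compact box has a
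fixed point (Brouwer), which here is a root.

If $y,y'\in\mathcal Y$ are roots, then, since $F$ is quadratic,
\[
0=F(y,\delta)-F(y',\delta)=J\bigl(\tfrac{y+y'}2\bigr)(y-y'),
\]
and \eqref{eq:regular} gives $y=y'$. The graph of $y(\cdot)$ is the zero
set of $F$ in $\mathcal Y\times\mathcal D$. It is compact, so $y(\cdot)$
is continuous.
\end{proof}

Brouwer's theorem is only a shortcut here, and the implicit-function
theorem can replace it. Fix $\delta$ and work in the linear span of
$\mathcal Y$, which the polynomial map $\Phi$ preserves because it
preserves $\mathcal Y$. By compactness, there is a largest $t\in[0,1]$ for
which the usual homotopy equation $y-t\Phi(y)=0$ has a solution
$y\in\mathcal Y$. Its derivative in $y$ is $J^{-1}J(ty)$, which is
injective by \eqref{eq:regular}. If $t<1$, then $y\in t\mathcal Y$ is
interior to $\mathcal Y$, and the solution persists for larger $t$. Hence
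$t=1$.

\subsection{Certified-Radius Guarantee}

The following is \cite[Th.~2]{zhang2026}; only its last sentence is new.

\begin{theorem}[Certified sample-safe radius]
\label{thm:radius}
Assume \eqref{eq:valid} and (C1)--(C5), and let the center root
$\bar x+y(0)$ lie on the target branch. Then
\begin{equation}
\mathcal B(r)\subseteq\mathcal S^{\rm cert}\subseteq\mathcal S^{\rm phys},
\label{eq:inclusion}
\end{equation}
and consequently
\begin{equation}
\boxed{\;0\le r\le d^{\rm cert}\le d^{\rm phys}.\;}
\label{eq:order}
\end{equation}
The same holds with (C2) weakened to \eqref{eq:regular}.
\end{theorem}

\begin{proof}
Fix a block and a vector $v$. Write $\qf A:=v^\T Av$,
$b_a:=\qf{\mathsf B_a}$, and $b_a^\pm:=\max\{\pm b_a,0\}$. For
$f=\qf{\mathsf M}$, formulas \eqref{eq:block_data} and \eqref{eq:reduced}
give $c=\qf{\mathsf M^{\rm c}}$, $k_j=\qf{\mathsf M_j}$, and
\[
W=\sum_ab_aSR_aS=\bigl[\qf{\mathsf C_{pq}}\bigr]_{p,q}.
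\]
We claim that $d=\theta d'+(1-\theta)d''\ge0$ is a multiplier for $f$,
where
\begin{equation}
d':=\sum_a\bigl(b_a^+d_a^{\rm L}+b_a^-d_a^{\rm U}\bigr),\qquad
d''_p:=\qf{\Gamma_p}.
\label{eq:choice}
\end{equation}

The matrix $W+\Diag(d')$ is a nonnegative combination of the matrices in
(C3). The matrix $W+\Diag(d'')$ is
$(I_n\otimes v)^\T\mathbf G(I_n\otimes v)$ plus, for each omitted pair,
\[
\begin{bmatrix}
\qf{|\mathsf C_{pq}|_{\rm m}}&\qf{\mathsf C_{pq}}\\
\qf{\mathsf C_{pq}}&\qf{|\mathsf C_{pq}|_{\rm m}}
\end{bmatrix}
\]
placed in rows and columns $p,q$. These summands are PSD by (C4) and
$|A|_{\rm m}\succeq\pm A$. Hence $W+\Diag(d)\succeq0$. Moreover, by (C5),
\[
\theta\chi^\T d'=\sum_a(\nu_a|b_a|-\mu_ab_a)
\le\sum_a\qf{X_a-\mu_a\mathsf B_a}.
\]
Testing \eqref{eq:vertex} on $v$ therefore gives $\chi^\T d\le c\pm rk_j$
for every $j$, which proves the claim.

Now let $\delta\in\mathcal D$. By Theorem~\ref{thm:root},
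$t\mapsto y(t\delta)$, $0\le t\le1$, is a continuous path of regular
roots, so $\bar x+y(\delta)$ is on the target branch. At this root,
$v^\T\mathsf Mv=f^\flat\ge0$ by Lemma~\ref{lem:multiplier}. The block and
$v$ were arbitrary, so $\widehat\xi+\delta\in\mathcal S^{\rm cert}$. With
\eqref{eq:valid}, this is \eqref{eq:inclusion}. Taking complements gives
\eqref{eq:order}.
\end{proof}

Fixing $v$ before choosing the multiplier is what removes the enclosures.
Once the signs of the $b_a$ are known, each output needs only one of its
two majorants, and the box and Gram parts of the certificate become two
points of the convex set $\{d\ge0:W+\Diag(d)\succeq0\}$. Conditions
(C3)--(C5) are used only to produce a multiplier, so
Theorem~\ref{thm:radius} remains true under any other conditions that
provide one for every block and every $v$.

\section{Case Studies}
\label{sec:cases}

Two algebraic examples, which are not part of the proof, show the role of
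\eqref{eq:regular}. Both have $n=m=2$, $J=D=S=I$, and $\chi_p=\beta_p^2$.
There are no lifted outputs and the safety blocks are positive constants,
so (C3)--(C5) hold trivially.

\subsection{Mechanism Study: Regularity Versus Contraction}

Consider
\[
F=(y_1+y_1^2-y_2^2-\delta_1,\ \ y_2+2y_1y_2-\delta_2)
\]
with $r=7/45$ and $\beta=(4/15,1/3)$. Condition (C1) holds with
$d_1^+=(0,1)$, $d_1^-=(1,0)$, and $d_2^\pm=(5/4,4/5)$. Since
$\det J(y)=(1+2y_1)^2+4y_2^2>0$ on $\mathcal Y$,
Theorem~\ref{thm:radius} certifies this radius.

No tube at the same anchor satisfies both (C1) and (C2) for this $r$,
whatever the scaling. If its half-widths are $w_1,w_2$, self-mapping
forces $w_1\ge r+w_2^2$ and $w_2\ge r+2w_1w_2$. Hence
\[
\tfrac7{45}\le w_2\bigl(\tfrac{31}{45}-2w_2^2\bigr).
\]
The right side increases on $[0,0.3]$ and is less than $0.153<7/45$ at
$0.3$. Thus $w_2>0.3$ and $w_1>0.24$. Both columns of $\mathcal L$ then
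sum to $2(w_1+w_2)>1$, which contradicts (C2). The last sentence of
Theorem~\ref{thm:radius} is therefore a strict extension.

\subsection{Mechanism Study: Self-Mapping Without Regularity}

Consider
\[
F=(y_1+y_2^2-\tfrac12-\delta_1,\ \ y_2+y_1^2-\tfrac12-\delta_2)
\]
with $r=1/2$ and $\beta=(1,1)$. Condition (C1) holds with $d_p^+=0$,
$d_1^-=(0,1)$, and $d_2^-=(1,0)$. Along $\delta=(s,s)\in\mathcal D$,
$0\le s\le1/4$, take as target branch
\[
y_1=y_2=\tfrac12\bigl(\sqrt{3+4s}-1\bigr).
\]
The determinant $1-4y_1y_2$ is positive for $s<1/4$ and vanishes at
$s=1/4$. Thus $\mathcal B(r)\not\subseteq\mathcal S^{\rm cert}$, and (C2)
cannot be deleted without a replacement.

\section{Conclusion}
\label{sec:conclusion}

The certified-radius theorem of Zhang and Chen follows from one scalar
multiplier identity, applied to the faces of the PF tube and to the
quadratic forms of the safety blocks, together with nonsingularity of the
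PF Jacobian on the tube.

\end{document}
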